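\documentclass[letterpaper,10pt]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_{\textup{cap}}}
\newcommand{\Fs}{\mathbb{F}^{*}}
\newcommand{\nc}{n_{\textup{capt}}}
\newcommand{\nesc}{n_{\textup{esc}}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\NCLP}{\mathrm{NCLP}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\erf}{\operatorname{erf}}

\title{Boundary Guarding with Translating Targets:\\
Short Proofs for the Longest Path Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit speed vehicle on one edge of a $W\times L$ rectangle tries to intercept targets that appear on the opposite edge as a Poisson process and cross at speed $v\geq1$. Smith, Bopardikar and Bullo proposed the Longest Path policy for this task and, for $L\geq vW$, gave an explicit lower bound on the fraction of targets it captures. We give a short proof of this bound, with the same constant and for every value of the replanning parameter, provided that ties between longest paths go to a path that finishes first. The proof consists of one invariant and one Gaussian integral. It bypasses the original comparison with a greedy policy, which we show to be false under another tie rule. We also give a short proof of their factor $1-vW/L$ relative to a non-causal policy, for any tie rule, when each path is followed to its end. When only part of each path is followed, we obtain that factor for all sufficiently large $L$.
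\end{abstract}

\section{Introduction}

A vehicle that guards a boundary sees only the targets that have already appeared. A natural strategy is to plan the best route through these targets, follow it for a while, and plan again. The long-run analysis is delicate, because each plan determines when and where the next one begins.

Smith, Bopardikar and Bullo~\cite{SBB} studied this strategy, under the name Longest Path (LP) policy, for targets (or demands) that arrive at rate $\lambda$ and cross a rectangle of width $W$ and length $L$ at speed $v\geq1$. Their Theorem~IV.6 compares it with a non-causal version (NCLP):
\begin{equation}\label{eq:ratio}
\F(\LP)\geq\Big(1-\frac{vW}{L}\Big)\F(\NCLP),
\end{equation}
where $\F$ is the capture fraction. Their Theorem~IV.8, our main subject, gives for $L\geq vW$ the explicit bound
\begin{equation}\label{eq:main}
\F(\LP)\geq\frac1{\phi(\alpha)},\quad
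\phi(\alpha):=\sqrt{\pi\alpha}\,\erf(\sqrt\alpha)+\e^{-\alpha},
\end{equation}
where $\alpha=\lambda W/2$ and $\erf(z)=\frac2{\sqrt\pi}\int_0^z\e^{-s^2}ds$. It is stated in the form $\F(\LP)\geq\F(\GP)\geq1/\phi(\alpha)$, where GP is a greedy policy. The second inequality is derived from Jensen's inequality, the density of the distance to the next reachable demand, the area of a region of escaping demands, and an integration by parts. The first is inferred from the fact that a greedy path is no longer than a longest path.

Bounds of both kinds were later given for routing with exact service times~\cite{BSB} and for radially incoming targets~\cite{BB}; the latter paper reuses the proofs of~\cite{SBB}. Related problems with adversarial arrivals are treated in~\cite{ILR,GKMV}, and repeated planning with limited sensing in a random reward field is studied in~\cite{MK}.

\paragraph*{Contributions}
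The LP policy replans after serving a fraction $\eta\in(0,1]$ of its path, and~\cite{SBB} does not say how to choose among longest paths. Choosing one that finishes first, we prove~\eqref{eq:main} for all $L\geq vW$, all $\lambda$ and all $\eta$ (Theorem~\ref{thm:main}). We count the arrivals that lengthen the best route still open to the vehicle. Replanning never undoes such a gain, and the mean wait for the next one is at most $\phi(\alpha)/\lambda$. The same count bounds the greedy policy. We neither count escaping demands nor compare the two policies. In fact, the intermediate claim $\F(\LP)\geq\F(\GP)$ can be false when ties go to a path that finishes last (Proposition~\ref{prop:counter}).

We also prove~\eqref{eq:ratio} for $\eta=1$ and any tie rule (Theorem~\ref{thm:ratio}). This is the case covered by the argument in~\cite{SBB}, which counts every planned demand as captured. For $\eta<1$ we fall short of the statement in~\cite{SBB}: we obtain~\eqref{eq:ratio} only once $L/v$ exceeds a threshold depending on $\lambda$, $W$ and $\eta$ (Proposition~\ref{prop:long}).

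Several ingredients are borrowed. The worst-case estimate of the reachable region is from~\cite{SBB}, and integrating a Poisson void probability to obtain a mean waiting time is standard, as in~\cite[Lemma~III.1]{BB}. We also use the argument behind Wald's identity~\cite{Wald}, subadditivity in the manner of Hammersley~\cite{Ham}, and the principle from predictive control that the unused part of a plan remains feasible~\cite{Mayne}.

Section~\ref{sec:problem} describes the model and the policies, and Section~\ref{sec:prelim} proves two lemmas on the arrival process. Section~\ref{sec:LP} proves the two theorems. Section~\ref{sec:extra}, on which they do not depend, contains the two propositions.

\section{Problem Formulation}\label{sec:problem}

The $i$th demand is $q_i=(t_i,x_i)$. The arrival times $0<t_1<t_2<\cdots$ form a Poisson process of rate $\lambda$, and the positions $x_i$ are independent of the times and of each other, and uniform on $[0,W]$. Put $T:=L/v$. At time $t_i+T$ the demand meets the far edge, called the \emph{deadline}, at position $x_i$. The vehicle moves along the deadline with speed at most one. The demand is \emph{captured} if the vehicle is at $x_i$ at that time, and \emph{escapes} otherwise. Between arrival and that time it is \emph{outstanding}.

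An outstanding demand $q_i$ is \emph{reachable} from position $X$ at time $t$ if $|x_i-X|\leq t_i+T-t$. In particular, a demand with at least $W$ time units left is reachable from everywhere. We call $q_j$ a \emph{successor} of $q_i$, and write $q_i\prec q_j$, if
\[
i<j\quad\text{and}\quad|x_j-x_i|\leq t_j-t_i.
\]
This relation is transitive, and it says that the vehicle can capture $q_j$ after $q_i$. Its chains are the paths in the reachability graph of~\cite{SBB}. The \emph{length} of a chain is its number of demands. A chain is \emph{feasible} if it consists of reachable outstanding demands.

\paragraph*{Longest Path Policy}
Given $\eta\in(0,1]$, repeat the following steps.
\begin{enumerate}
\item Choose a longest feasible chain, called the \emph{plan}. Let $m$ be its length.
\item If $m>0$, capture its first $\lceil\eta m\rceil$ demands. If $m=0$, wait in place for the next arrival.
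\end{enumerate}
A \emph{tie rule} makes the choice in step~1 as a measurable function of the past. It is \emph{earliest-finish} if it selects a longest feasible chain whose last demand arrived earliest. The usual dynamic program does this if it scans the demands in order of arrival and keeps the first maximizer. If $T\geq W$, the plan that follows a wait consists of the new demand alone, since the older ones remain unreachable.

\paragraph*{Greedy Path Policy}
Repeatedly capture the oldest reachable demand, waiting in place when there is none. If $T\geq W$, this policy captures $q_1$, then the first successor of $q_1$, and so on.

\paragraph*{Capture Fraction}
Let $\nc(t)$ and $\nesc(t)$ count captures and escapes up to time $t$, and let $N(t)$ be their sum. The capture fraction of a policy $P$ is $\F(P):=\limsup_{t\to\infty}\E[\nc(t)/N(t)]$, with $0/0:=0$. Replacing the denominator by $\lambda t$ changes the ratio by at most $|1-N(t)/(\lambda t)|$. This tends to zero in mean, since $N(t)$ is Poisson with mean $\lambda(t-T)$. Hence
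\begin{equation}\label{eq:rate}
\F(P)=\limsup_{t\to\infty}\frac{\E[\nc(t)]}{\lambda t}.
\end{equation}
Let $\Fs$ be the supremum of $\F(P)$ over all policies that stay on the deadline, including those that know every future arrival. The NCLP policy of~\cite{SBB} is one of these, so $\F(\NCLP)\leq\Fs$.

\section{Preliminary Probabilistic Results}\label{sec:prelim}

The two lemmas of this section do not involve the LP policy. Each serves one theorem.

\subsection{Chains in a Time Window}

\begin{lemma}[Longest chain in a window]\label{lem:window}
Let $M_h$ be the greatest length of a chain of demands arriving in a fixed interval of length $h>0$. Then $\E[M_h]\geq\lambda\Fs h$.
\end{lemma}
\begin{proof}
Under any policy on the deadline, the demands captured by time $t$ form a chain. Covering $(0,t]$ by intervals of length $h$ gives $\E[\nc(t)]\leq\lceil t/h\rceil\E[M_h]$. Now apply~\eqref{eq:rate}.
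\end{proof}

\subsection{Marked Demands}

\begin{lemma}[Number of marked demands]\label{lem:mark}
Suppose that some demands are marked, in such a way that
\begin{itemize}
\item[(i)] whether $q_i$ is marked depends only on $q_1,\dots,q_i$;
\item[(ii)] $q_1$ is marked, and so is every demand that is a successor of the last marked demand before it.
\end{itemize}
Then the number $R(t)$ of marked demands arriving by time $t$ satisfies $\E[R(t)]\geq(\lambda t-1)/\phi(\alpha)$.
\end{lemma}
\begin{proof}
Let $D_i$ be the time from $t_i$ to the arrival of the first successor of $q_i$. At time $t_i+u$, the possible positions of a successor fill an interval of length at least $\min\{u,W\}$. Given $q_1,\dots,q_i$, the probability that $D_i>s$ is therefore at most $\exp(-\frac\lambda W\int_0^s\min\{u,W\}\,du)$. Integrating over $s$,
\begin{align*}
&\E[D_i\mid q_1,\dots,q_i]\\
&\quad\leq\int_0^W\!\e^{-\lambda s^2/(2W)}ds+\int_W^\infty\!\e^{-\alpha-\lambda(s-W)}ds
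=\frac{\phi(\alpha)}\lambda.
\end{align*}
By (ii), each marked $q_i$ is followed by another marked demand within time $D_i$. Thus
\[
t\leq t_1+\sum_i\one\{q_i\text{ is marked},\ t_i\leq t\}\,D_i.
\]
Taking expectations and using (i) gives $\lambda t\leq1+\phi(\alpha)\E[R(t)]$.
\end{proof}

\section{Analysis of the Longest Path Policy}\label{sec:LP}

We first compare the LP policy with non-causal policies, and then prove the explicit bound. The two proofs are independent.

\subsection{Comparison with Non-causal Policies}

The idea is to credit each plan only with demands that arrived after the previous plan was made, since these are independent of the past.

\begin{theorem}[Competitive ratio for $\eta=1$]\label{thm:ratio}
If $\eta=1$, then for every tie rule
\[
\F(\LP)\geq\Big(1-\frac{vW}L\Big)\Fs.
\]
\end{theorem}
\begin{proof}
We may assume $T>W$. Put $\kappa:=\lambda(1-W/T)\Fs$. Let $0=\tau_0<\tau_1<\cdots$ be the planning times. They are stopping times, and they tend to infinity because each one after $\tau_0$ is an arrival or capture time. Let $m_k$ be the length of the plan made at $\tau_k$, let $\HH_k$ be the history up to $\tau_k$, and put $d_k:=\tau_{k+1}-\tau_k$. We claim that
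\begin{equation}\label{eq:step}
\E[m_{k+1}\mid\HH_k]\geq\kappa\,\E[d_k\mid\HH_k].
\end{equation}
If $m_k=0$, the left side is $1$ and the right side is $\kappa/\lambda\leq1$. If $m_k>0$, then $d_k$ is known at time $\tau_k$ and is at most $T$. Put $h:=(1-W/T)d_k$, and consider the demands arriving in $(\tau_{k+1}-h,\tau_{k+1}]$. Since $h\leq d_k$, they still form a Poisson process when we condition on $\HH_k$. Since $h\leq T-W$, they are all reachable at time $\tau_{k+1}$. Lemma~\ref{lem:window} gives $\E[m_{k+1}\mid\HH_k]\geq\lambda\Fs h=\kappa d_k$, as claimed.

Multiply~\eqref{eq:step} by $\one\{\tau_k\leq t\}$, take expectations, and sum over $k$. The durations on the right add up to at least $t$. The plans on the left are completed by time $t+2T$, except possibly a last one that follows a wait and has length one. Hence $\E[\nc(t+2T)]+1\geq\kappa t$, and~\eqref{eq:rate} finishes the proof.
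\end{proof}

\subsection{The Explicit Lower Bound}

Here we follow the whole route of the vehicle, including the part already traveled.

\begin{definition}[Candidates]
A demand becomes \emph{committed} when step~2 selects it for capture. The demands committed so far, captured or not, form a chain $C$. A \emph{candidate} is a chain of demands that have already arrived, with $C$ as an initial segment.
\end{definition}

When an arrival ends a wait, we process the arrival before the planning step. For $T\geq W$ and any tie rule, candidates have two properties.

(a) \emph{At a planning time, the candidates are exactly $C$ followed by a feasible chain.} Just after a capture, this is the definition of $\prec$. During a wait, $C$ is the only candidate. The demand that ends the wait is the only reachable one, and it extends $C$ because it arrives at least $T\geq W$ later than every demand of $C$.

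(b) \emph{No candidate contains an escaped demand.} Committed demands never escape, and during a wait $C$ is the only candidate. At other times the last demand of $C$ has not passed the deadline, and so neither have its successors.

\begin{theorem}[Explicit lower bound]\label{thm:main}
Let $L\geq vW$. For every $\eta\in(0,1]$ and every earliest-finish tie rule,
\[
\min\{\F(\LP),\F(\GP)\}\geq\frac1{\sqrt{\pi\alpha}\,\erf(\sqrt\alpha)+\e^{-\alpha}},
\]
where $\alpha=\lambda W/2$.
\end{theorem}
\begin{proof}
For GP, mark the demands it captures and apply Lemma~\ref{lem:mark} and~\eqref{eq:rate}.

For LP, let $\ell(t)$ be the greatest length of a candidate at time $t$. Call the earliest demand that ends a candidate of this length the \emph{leader}. The set of candidates changes in only two ways.

\emph{Planning} can only remove candidates. By (a) and the tie rule, $C$ followed by the plan is a longest candidate ending at the leader, and this candidate survives. So neither $\ell$ nor the leader changes.

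\emph{The arrival of a demand $q$} adds only old candidates extended by $q$. Either $\ell$ increases by one and $q$ becomes the leader, or both $\ell$ and the leader stay the same. The first case occurs whenever $q=q_1$ or $q$ is a successor of the leader.

Mark the demands whose arrival increases $\ell$. Then the leader is always the last marked demand, so Lemma~\ref{lem:mark} applies with $R(t)=\ell(t)$. By (b), a candidate consists of captured and outstanding demands, and the mean number of outstanding demands is at most $\lambda T$. Therefore
\[
\E[\nc(t)]\geq\frac{\lambda t-1}{\phi(\alpha)}-\lambda T,
\]
and~\eqref{eq:rate} finishes the proof.
\end{proof}

\section{Early Replanning and Other Tie Rules}\label{sec:extra}

This section examines the hypotheses of the two theorems. Cut the sequence of demands wherever two consecutive arrivals are more than $W$ apart, and call the pieces \emph{blocks} $B_1,B_2,\dots$. Every demand is a successor of all demands in earlier blocks. The blocks, each taken with the gap after it and up to a time shift, are independent and identically distributed. The size $K_n$ of $B_n$ is geometric with mean $\e^{\lambda W}$. Its \emph{duration}, including the gap, is at most $K_nW$ plus an exponential variable. Both have finite moments of all orders.

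\subsection{Replanning Before the End of the Path}

\begin{proposition}[Long environments]\label{prop:long}
Fix $\lambda$, $W$ and $\eta<1$. There is a $T_0$ such that $\F(\LP)\geq(1-vW/L)\Fs$ for every tie rule whenever $L/v\geq T_0$.
\end{proposition}
\begin{proof}
Let $T>W$. The part of a candidate in one block can be exchanged for that of any other candidate. So a longest candidate maximizes, among candidates, the number of demands in every block. By (a), planning preserves a longest candidate, and hence all these maxima. With (b), it follows that LP captures a longest chain of $B_n$ unless it commits a demand of $B_n$ before all of $B_n$ has arrived.

Suppose a plan of length $m$ makes such a commitment. Its last $m-\lceil\eta m\rceil+1>(1-\eta)m$ demands lie in $B_n$, so $m<J_n:=\lceil K_n/(1-\eta)\rceil$. Let $S_n$ be the total duration of $B_{n-J_n},\dots,B_n$, with $S_n:=\infty$ if $n\leq J_n$. Then $S_n>T-W$, since otherwise one demand from each of the $J_n$ preceding blocks would form a feasible chain longer than the plan.

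Thus no policy on the deadline captures more than $Y_n:=K_n\one\{S_n>T-W\}$ demands of $B_n$ in excess of LP. The preceding blocks are independent of $B_n$, so $A:=\sup_n\E[K_nS_n^2\one\{n>J_n\}]$ is finite and depends only on $\lambda$, $W$ and $\eta$. Since $\E[K_n\one\{n\leq J_n\}]\to0$, Markov's inequality gives $\limsup_n\E[Y_n]\leq A/(T-W)^2$.

If $N(t)\leq2\lambda t$, the total excess at time $t$ is at most $\sum_{n\leq2\lambda t}Y_n+\max_{n\leq2\lambda t}K_n$, where the last term allows for an unfinished block. This last term and the event $N(t)>2\lambda t$ each contribute $o(t)$ in expectation. By~\eqref{eq:rate},
\[
\Fs-\F(\LP)\leq\frac{2A}{(T-W)^2}.
\]
Since $\Fs\geq1/\phi(\alpha)$, the right side is at most $(W/T)\Fs$ for all large $T$.
\end{proof}

\subsection{The Greedy Policy Can Be Better}

From a common state, a longest feasible chain is at least as long as the greedy one. However, it may leave the vehicle worse placed for later arrivals.

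\begin{proposition}[Failure of the greedy comparison]\label{prop:counter}
Let $W=1$, $L=v$ and $\eta=1$. Break ties in favor of the latest last demand, then the latest next-to-last demand, and so on. Then $\F(\LP)<\F(\GP)$ for all sufficiently small $\lambda>0$.
\end{proposition}
\begin{proof}
Here $T=W=1$, so each block has left the environment before the next begins, and both policies capture its first demand. The numbers $Z_{\LP}$ and $Z_{\GP}$ of captures in a block therefore depend only on that block. By the strong law of large numbers and bounded convergence,
\[
\F(\LP)-\F(\GP)=\e^{-\lambda}\,\E[Z_{\LP}-Z_{\GP}].
\]

\emph{Reduction to four demands.} The policies agree until a planning time at which two reachable demands are incomparable. If all other demands of the block have been captured by then, each policy captures exactly one more. So blocks of size at most three contribute nothing. Blocks of size at least five contribute $O(\lambda^4)$.

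Consider a block $p,a,b,c$, in order of arrival, with $p=(0,z)$. A difference can only originate at time $1$, when $p$ is captured. If $a,b,c$ are then all outstanding and reachable, LP gains one capture when $b\prec c$ and $a\not\prec c$, and ties otherwise. The only other case that matters is that $a$ and $b$ are reachable and incomparable, and $c$ has not arrived. Then LP takes $b$, GP takes $a$, and each captures $c$ if it is a successor of its choice. Thus $Z_{\LP}-Z_{\GP}$ vanishes outside the event
\[
\{p\prec a,\ p\prec b,\ a\not\prec b,\ t_b\leq1\},
\]
and on this event it equals
\[
\one\{b\prec c,\ a\not\prec c\}-\one\{a\prec c,\ b\not\prec c,\ t_c>1\}.
\]
Both indicators force $t_c-t_b<1$. Blocks of size four have density $\lambda^3\e^{-\lambda(t_c+1)}$ in the variables $(z,a,b,c)$. By reflection symmetry,
\[
\E[Z_{\LP}-Z_{\GP}]=2\lambda^3(V_+-V_-)+O(\lambda^4),
\]
where $V_\pm$ is the volume of the configurations with $x_a<x_b$ and difference $\pm1$. It remains to show that $V_+<V_-$.

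\emph{Coordinates.} Put $x:=x_a$, $y:=1-x_b$, $u:=t_b-t_a$, $w:=x_b-x_a-u$ and $r:=1-t_b\geq0$. Then $(x,y,u,w)$ ranges over the simplex $\Delta$ of nonnegative vectors with sum one, on which
\[
\int_\Delta x^iy^ju^kw^l\,dx\,dy\,du=\frac{i!\,j!\,k!\,l!}{(i+j+k+l+3)!}.
\]
The conditions $p\prec a$ and $p\prec b$ become
\begin{equation}\label{eq:z}
r-y\leq z\leq1-(r+u-x),\qquad z\in[0,1].
\end{equation}

\emph{The gain.} The pairs $(z,r)$ satisfying~\eqref{eq:z} lie in a triangle of area $(x+y+w/2)^2$. The points $c$ with $b\prec c$ and $a\not\prec c$ cover an area $wy+w^2/4$. Hence
\[
V_+\leq\int_\Delta\Big(wy+\frac{w^2}4\Big)\Big(x+y+\frac w2\Big)^2=\frac{27}{7!}.
\]

\emph{The loss.} Write $S:=x+u+w$ and $\xi_+:=\max\{\xi,0\}$. At time $t_b+s$, the positions of $c$ with $a\prec c$ and $b\not\prec c$ have total length $(S-s)_+-(x-u-s)_+-(w-2s)_+$. Integrating over $s>r$ gives the area
\[
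g(r)=\tfrac12(S-r)_+^2-\tfrac12(x-u-r)_+^2-(\tfrac w2-r)_+^2.
\]
The values of $z$ allowed by~\eqref{eq:z} have length at least $1-(r-y)_+-(r-x)_+-u$. Multiply this by $g(r)\geq0$, use $g(r)\leq\frac12(S-r)_+^2$ in the three negative terms, and integrate over $r\geq0$ and $\Delta$:
\begin{align*}
V_-&\geq\int_\Delta\Big[\frac{S^3}6-\frac{(x-u)_+^3}6-\frac{w^3}{24}\\
&\qquad\quad-\frac{(S-y)_+^4}{24}-\frac{(u+w)^4}{24}-\frac{uS^3}6\Big]\\
&=\frac1{7!}\Big(70-\frac72-\frac74-\frac{71}8-5-20\Big)>\frac{30}{7!}.
\end{align*}
The two terms that are not polynomials come from $\int_\Delta(x-u)_+^3=\frac12\int_\Delta x^3$ and $\int_\Delta(S-y)_+^4=\frac12\int_{1/2}^1(2S-1)^4S^2\,dS$. Thus $V_+<V_-$.
\end{proof}

\section{Conclusions}

For $L\geq vW$ and earliest-finish ties, the explicit bound of~\cite{SBB} follows for every $\eta$ by counting the arrivals that lengthen the best candidate. For $\eta=1$ and any tie rule, the competitive ratio follows from one window of new arrivals per plan. For $\eta<1$ the same ratio holds when $L/v$ is large. Consequently, with $\lambda$, $W$ and $\eta$ fixed, the LP policy is asymptotically optimal among policies on the deadline as $L/v\to\infty$.

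We have not settled whether~\eqref{eq:ratio} holds for $\eta<1$ and all $L$, whether~\eqref{eq:main} holds for every tie rule, or whether earliest-finish ties guarantee $\F(\LP)\geq\F(\GP)$.

\begin{thebibliography}{9}

\bibitem{SBB}
S.~L. Smith, S.~D. Bopardikar, and F.~Bullo, ``A dynamic boundary guarding problem with translating targets,'' in \emph{IEEE Conf. on Decision and Control}, 2009. Theorem numbers refer to arXiv:0908.3929.

\bibitem{BSB}
S.~D. Bopardikar, S.~L. Smith, and F.~Bullo, ``On dynamic vehicle routing with time constraints,'' \emph{IEEE Transactions on Robotics}, vol.~30, 2014.

\bibitem{BB}
S.~Bajaj and S.~D. Bopardikar, ``Dynamic boundary guarding against radially incoming targets,'' arXiv:1909.01855, 2019.

\bibitem{ILR}
S.~Irani, X.~Lu, and A.~Regan, ``On-line algorithms for the dynamic traveling repair problem,'' \emph{Journal of Scheduling}, vol.~7, pp.~243--258, 2004.

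\bibitem{GKMV}
S.~Guti\'errez, S.~O. Krumke, N.~Megow, and T.~Vredeveld, ``How to whack moles,'' \emph{Theoretical Computer Science}, vol.~361, pp.~329--341, 2006.

\bibitem{MK}
F.~Ma and S.~Karaman, ``On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle,'' arXiv:1704.02075, 2017.

\bibitem{Wald}
A.~Wald, ``On cumulative sums of random variables,'' \emph{Annals of Mathematical Statistics}, vol.~15, pp.~283--296, 1944.

\bibitem{Ham}
J.~M. Hammersley, ``A few seedlings of research,'' in \emph{Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, pp.~345--394, 1972.

\bibitem{Mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp.~789--814, 2000.

\end{thebibliography}

\end{document}
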